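# The Sample Complexity of Log-SOS-Concave Density Estimation in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many observations are needed to estimate a density $\exp(-s(x))$ in $p$ dimensions, where $s$ is an sos-convex polynomial of fixed degree $d$. The family has about $p^d$ parameters, and if $s$ is only assumed convex, order $p^d$ observations are necessary. We show that under sos-convexity $p^{5+o(1)}$ observations suffice, whatever the degree, and that no exponent below 5 works for all degrees. The bound is attained by maximizing the likelihood over a net. The exact maximum likelihood estimator needs between $p^{d/2}$ and $p^{d/2+2}$ observations. The main step is a bound on the metric entropy of sos-convex polynomials whose exponents do not depend on the degree.

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are independent observations from an unknown density $f$ in a known class $\mathcal F$ of densities on $\mathbb R^p$. The difficulty of estimating $f$ is measured by the minimax risk

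$$\mathcal R_n(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\,h^2(\hat f,f),\qquad h^2(f,g)=\int(\sqrt f-\sqrt g)^2. \tag{1.1}$$

For the class of all log-concave densities, treated in [Cule et al. (2010)], this risk decays like $n^{-2/(p+1)}$ up to logarithmic factors when $p\ge2$; see [Kim and Samworth (2016)] and [Kur et al. (2019)]. A smaller class is therefore needed in high dimensions.

The class $\mathcal F_d$ proposed in [Hu and Cytrynbaum] consists of the densities $e^{-s}$ with $s$ an sos-convex polynomial of degree at most $d$. Their reason for preferring it to the class $\mathcal G_d$, where $s$ is any convex polynomial of that degree, is computational. We ask whether the choice also makes a statistical difference. Both classes have $\binom{p+d}{d}-1$ parameters, which suggests that it does not. In fact, for fixed even $d\ge4$ and $p\to\infty$, we prove the following.

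| Class | Estimator | Observations needed for small risk |
|---|---|---|
| $\mathcal G_d$ | best possible | $p^d$ |
| $\mathcal F_d$ | exact maximum likelihood | between $p^{d/2}$ and $p^{d/2+2}$ |
| $\mathcal F_d$ | best possible | between $p^{\max\{4,\,5d/(d+20)\}}$ and $p^{5+o(1)}$ |

Thus the exponent for $\mathcal F_d$ stays bounded, and tends to 5, as the degree grows.

We know of no earlier bound with an exponent independent of $d$. Polynomial exponential families are studied in [Pabbaraju et al. (2023)], where the sample sizes are polynomial in $p$ with an exponent that depends on the degree. Consistency of regression under sos convexity constraints is proved in [Curmei and Hall (2020)]. The volume estimates of [Blekherman (2006)] and [Blekherman (2009)] show that sums of squares are rare among nonnegative forms, and that convex forms outnumber them. They do not give covering numbers at the scale needed here.

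Our proof uses two ideas from other areas. The first is the approximation of Gram matrices by low-degree positive semidefinite polynomials, which comes from lower bounds for semidefinite programs. The second is the Lipschitz encoding of finite sets in [Cohen et al. (2022)]. Precise credit is given where they are used.

Section 2 collects facts on sos-convexity and log-concave measures. Section 3 sets up the problem and states the results. The entropy bound is proved in Section 4, and the statistical bounds in Section 5.

## 2 SOS-Convexity and Log-Concavity

Throughout, $p\ge2$ and $d\ge4$ is even. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line, and $\asymp$ means equality up to such constants. The letter $L$ denotes any factor of the form $C\log^Cp$. The norm $\|\cdot\|$ of a vector, matrix or multilinear form is the Euclidean norm of its entries, and $Z$ is a standard Gaussian vector.

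### 2.1 SOS-Convexity

A polynomial is *sos* if it is a sum of squares of polynomials. A polynomial $s$ is *sos-convex* if $v^T\nabla^2s(x)v$ is sos in $(x,v)$. In bounded degree, both conditions define closed convex cones.

**Proposition 2.1** ([Helton and Nie (2010)], [Ahmadi and Parrilo (2013)])**.** *If $s$ is sos-convex, then $s(y)-s(x)-\nabla s(x)^T(y-x)$ is sos in $(x,y)$.*

In particular, $s$ minus any of its tangent planes is sos. Taking $x=\sum t_ix_i$ and $y=x_i$ and averaging, we also see that

$$\sum_it_is(x_i)-s\Big(\sum_it_ix_i\Big)\ \text{ is sos for every probability vector }t. \tag{2.1}$$

Our lower bounds use two kinds of examples.

**Lemma 2.2.** *(i) If $M(x)$ is a symmetric matrix with affine entries, then $\operatorname{tr}M(x)^d$ is sos-convex.*

*(ii) Let $R(x)$ be a $d$-linear form in disjoint blocks $x_1,\dots,x_d\in\mathbb R^q$ of $x$. If $|R|\le1$ when all blocks are unit vectors, then $d\|x\|^d+R(x)$ is convex. If all $q^{d/2}\times q^{d/2}$ flattenings of $R$ have operator norm at most 1, then it is sos-convex.*

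*Proof.* (i) Let $A$ and $B$ be left and right multiplication by $M$. These are commuting self-adjoint operators on matrices. The second derivative of $\operatorname{tr}M^d$ in a symmetric direction $Y$ is $d\langle Y,u(A,B)Y\rangle$, where $u(a,b)=(a^{d-1}-b^{d-1})/(a-b)$. This binary form is nonnegative, so $u=\sum u_j^2$. The second derivative is then $d\sum\|u_j(A,B)Y\|^2$.

(ii) The Hessian form of $d\|x\|^d$ is $d^2\|z\|^2$ plus a sum of squares, where $z=v\otimes x^{\otimes(d/2-1)}$. The Hessian form of $R$ has $d(d-1)$ terms. Under the first hypothesis, each is at most $\|z\|^2$ in absolute value. Under the second, each is a quadratic form in $z$ of norm at most 1, by a flattening that separates the two differentiated blocks. □

### 2.2 Log-Concave Measures

We use the following known facts.

**(F1)** If $\mu$ is log-concave and $u$ is a polynomial of degree at most $m$, then $\|u\|_{L^r(\mu)}\le C_{r,m}\|u\|_{L^1(\mu)}$ [Carbery and Wright (2001)].

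**(F2)** If $\mu$ is log-concave on $\mathbb R^p$ with identity covariance, then $\operatorname{Var}_\mu u\le C\log p\cdot\mathbb E_\mu\|\nabla u\|^2$ [Klartag (2023)].

**(F3)** If $f=e^{-s}$ is a log-concave density supported on $K\subseteq\mathbb R^p$, then $\mathbb E_f(s-\inf_Ks)\le p$ [Bobkov and Madiman (2011)].

**(F4)** (Nelson's hypercontractivity.) In Gaussian space, the operator $P_tu(\xi)=\mathbb E\,u(e^{-t}\xi+\sqrt{1-e^{-2t}}Z)$ is a contraction from $L^a$ to $L^b$ when $e^{-2t}\le(a-1)/(b-1)$. Hence a polynomial $u$ of degree $m$ satisfies $\|u\|_r\le(r-1)^{m/2}\|u\|_2$ for $r\ge2$, and $\|u\|_2\le3^m\|u\|_1$.

## 3 The Estimation Problem

### 3.1 Notations

We write $\mathrm{KL}$ for Kullback–Leibler divergence and $\operatorname{sd}_f$ for standard deviation under $f$. We also use

$$B(f,g)=-\log\int\sqrt{fg}=-\log\big(1-h^2(f,g)/2\big).$$

For a subset $S$ of a metric space, $H(S,\varepsilon)$ is the logarithm of the least number of sets of diameter at most $\varepsilon$ that cover $S$.

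### 3.2 Problem Setup

Fix a closed convex set $K\subseteq\mathbb R^p$ with nonempty interior. It may be compact, as in [Hu and Cytrynbaum], or unbounded. Let $\mathcal F_d$ be the class of densities $e^{-s}\mathbf 1_K$ with $s$ sos-convex of degree at most $d$. Let $\mathcal G_d$ be the corresponding class with $s$ convex on $\mathbb R^p$. None of our constants depends on $K$.

Choose a maximal subset $\mathcal N_\varepsilon$ of $\mathcal F_d$ that is $\varepsilon$-separated in the metric $h$. It is countable. Our estimator is

$$\tilde f=\arg\max_{g\in\mathcal N_\varepsilon}\sum_{i=1}^n\log g(X_i). \tag{3.1}$$

**Theorem 3.1.** *For each $\alpha>0$ there is a constant $C_\alpha$, depending only on $d$ and $\alpha$, with the following property. If $n\ge C_\alpha p^{5+\alpha}$ and $\varepsilon=(p^{5+\alpha}/n)^{1/6}$, then for every $f\in\mathcal F_d$ the maximum in (3.1) is attained almost surely, and*

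$$\mathbb E\,h^2(\tilde f,f)\le C_\alpha\Big(\frac{p^{5+\alpha}}n\Big)^{1/3}.$$

**Theorem 3.2.** *For all sufficiently large $p$:*

*(i) $\mathcal R_n(\mathcal G_d)\ge c$ whenever $n\le cp^d$;*

*(ii) $\mathcal R_n(\mathcal F_d)\ge c$ whenever $n\le cp^{\max\{4,\,5d/(d+20)\}}$.*

**Theorem 3.3.** *Let $K=\mathbb R^p$, and let $\hat f$ be any maximizer of the likelihood over all of $\mathcal F_d$.*

*(i) If $f\in\mathcal F_d$ and $n\ge Cp^{d/2}$, then $\mathrm{KL}(f\|\hat f)\le C\sqrt{p^{d/2+2}/n}$ with probability at least $0.9$.*

*(ii) If $f$ is standard Gaussian and $n\le\lfloor p/d\rfloor^{d/2}$, then $h(\hat f,f)\ge c$ with probability tending to 1 as $p\to\infty$.*

For $d\ge12$, the restriction to a net in (3.1) therefore lowers the exponent.

### 3.3 Properties

The next lemma describes the Hellinger geometry of the two classes. It rests on self-concordance of the log-partition function, which is used for linear statistics in [Bubeck and Eldan (2015)].

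**Lemma 3.4.** *There is $h_0>0$, depending only on $d$, such that the following hold for $f,g,g'\in\mathcal G_d$. Say that $g$ is near $f$ if $h(f,g)\le h_0$ or $\operatorname{sd}_f\log(g/f)\le h_0$.*

*(i) If $g$ and $g'$ are near $f$, then $\|u\|_{L^2(g)}\asymp\|u\|_{L^2(f)}$ for all polynomials $u$ of degree at most $d$, and*

$$h(g,g')\asymp\operatorname{sd}_f\log(g/g'),\qquad \mathrm{KL}(g\|g')\le Ch^2(g,g').$$

*(ii) For any $f,g$, the path $f_t\propto f^{1-t}g^t$, $0\le t\le1$, has Hellinger length at most $C(1+B(f,g))$.*

*Proof.* Assume $f\ne g$. Put $\phi=\log(g/f)$, $\psi(t)=\log\mathbb E_fe^{t\phi}$ and $\sigma(t)=\sqrt{\psi''(t)}=\operatorname{sd}_{f_t}\phi$. Each $f_t$ is log-concave and $\psi'''$ is a third central moment. So (F1) gives a constant $C_1$ with

$$|(1/\sigma)'|\le C_1,\qquad\Big|\frac{d}{dt}\mathbb E_{f_t}u^2\Big|=|\operatorname{Cov}_{f_t}(u^2,\phi)|\le C\sigma\,\mathbb E_{f_t}u^2. \tag{3.2}$$

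Since $\psi(0)=\psi(1)=0$,

$$2B(f,g)=\int_0^1\min(t,1-t)\,\sigma^2\,dt,\qquad\mathrm{KL}(f\|g)=\int_0^1(1-t)\,\sigma^2\,dt. \tag{3.3}$$

Let $c_1=1/(2C_1)$. If $\sigma(0)\le c_1$, then $\sigma\asymp\sigma(0)$ on $[0,1]$. By (3.2) and (3.3), the two $L^2$ norms are then comparable, $h(f,g)\asymp\sigma(0)$, and $\mathrm{KL}(f\|g)\le C\sigma(0)^2$. If $\sigma(0)>c_1$, then $\sigma\ge1/(3C_1)$ throughout, and $h(f,g)\ge c$.

Thus, for small $h_0$, nearness implies $\sigma(0)\le Ch_0$. If $g$ and $g'$ are both near $f$, it follows that $\operatorname{sd}_g\log(g/g')\asymp\operatorname{sd}_f\log(g/g')\le Ch_0$. Applying the previous paragraph to the pair $g,g'$ proves (i).

The length in (ii) is $\frac12\int\sigma$. Let $t^*$ be the largest $t\le1/2$ with $t\sigma(t)\le c_1$. By (3.2), $\sigma\le2\sigma(t^*)$ on $[0,t^*]$, so $\int_0^{t^*}\sigma\le2c_1$. On $(t^*,1/2]$ we have $\sigma\le t\sigma^2/c_1$, whose integral is controlled by (3.3). The interval $[1/2,1]$ is symmetric. □

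## 4 Metric Entropy of SOS-Convex Polynomials

Let $\mu$ be a log-concave distribution with a density on $\mathbb R^p$. Let $\mathcal S_\mu$ be the set of sos-convex polynomials $s$ of degree at most $d$ such that $s\ge0$ on the support of $\mu$ and $\mathbb E_\mu s\le1$.

**Theorem 4.1.** *For all $\alpha,\varepsilon>0$, in the metric of $L^2(\mu)$,*

$$H(\mathcal S_\mu,\varepsilon)\le C_\alpha\,p^{1+\alpha}\varepsilon^{-4}.$$

We first reduce this to a statement about a set of tensors. We then show that every projection of that set has small Gaussian width. Finally, we show that the set lies close to a union of few subspaces of low dimension, to which the width bound applies.

### 4.1 Reduction to Tensors

Let $1\le k\le d$ and $p_1,\dots,p_k\le p$.

**Definition 4.2.** *$\mathcal T(p_1,\dots,p_k)$ is the set of multilinear forms $T(x_1,\dots,x_k)$, $x_i\in\mathbb R^{p_i}$, for which there are nonnegative convex polynomials $u_i$ of degree at most $d$ with*

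$$\sum_i\mathbb E\,u_i(Z)\le1\qquad\text{and}\qquad\sum_iu_i(x_i)-T(x_1,\dots,x_k)\ \text{ sos}.$$

This set is convex, and the substitution $x_1\to-x_1$ shows that it is symmetric. At Gaussian inputs we have $\mathbb ET=0$ and $\mathbb ET_+\le1$, so $\|T\|\le C$ by (F4).

**Proposition 4.3.** *$H(\mathcal T(p,\dots,p),\varepsilon)\le C_\alpha p^{1+\alpha}\varepsilon^{-4}$ for all $\alpha,\varepsilon>0$.*

*Proof of Theorem 4.1 from Proposition 4.3.* By affine invariance, assume that $X\sim\mu$ has mean zero and identity covariance. Let $s\in\mathcal S_\mu$ have tangent plane $\ell$ at $0$. Then $s-\ell\ge0$ and $\mathbb E\ell(X)=s(0)\ge0$. Hence $s-\ell\in\mathcal S_\mu$ and $\|\ell\|_{L^2(\mu)}\le C$. These affine functions have entropy at most $Cp\varepsilon^{-4}$. So we may restrict to those $s$ that are sos and vanish at $0$.

On the triangle $a,b\ge0$, $a+b\le1$, the polynomial $(a,b)\mapsto s(ax+bv)$ takes values in $[0,s(x)+s(v)]$. Its coefficients are therefore at most $C(s(x)+s(v))$ in size, and so is $v^T\nabla^2s(x)v$. Averaging over $v=X$ gives $\Delta s\le C(s+1)$. Hence $m(t)=\mathbb E\,s(X+\sqrt tZ)$ satisfies $m'\le C(m+1)$ and $m(0)\le1$, so $m(1)\le C$.

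The polynomial $\bar s(y)=\mathbb E\,s(X+y)$ is thus sos and sos-convex, with $\bar s(0)\le1$ and $\mathbb E\,\bar s(Z)\le C$. Put

$$U=\bar s(0)+\sum_{i=1}^k\bar s(x_i),\qquad V_t=\bar s\Big(\sum_{i=1}^kt_ix_i\Big).$$

For $t\ge0$ with $\sum t_i\le1$, both $V_t$ and $U-V_t$ are sos, by (2.1). The coefficient of $t_1\cdots t_k$ in $V_t$ is the multilinear form $T_k=\mathbb E\nabla^ks(X)$. By interpolation, it is a linear combination of finitely many such $V_t$, with weights depending only on $d$ and $k$. So $CU-T_k$ is sos, and $T_k\in C\,\mathcal T(p,\dots,p)$.

Iterating (F2) gives, for every polynomial $u$ of degree at most $d$,

$$\|u\|^2_{L^2(\mu)}\le L\sum_{k=0}^d\|\mathbb E\nabla^ku(X)\|^2.$$

It therefore suffices to cover the possible values of $\mathbb Es(X)\in[0,1]$ and of $T_1,\dots,T_d$ at scale $\varepsilon/L$. Proposition 4.3 with $\alpha/2$ absorbs the logarithms. □

### 4.2 Smoothing the Gram Matrices

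Approximation of a psd matrix-valued function by low-degree squares goes back to [Lee et al. (2015)]. On the discrete cube, approximation after noise is Theorem 3.4 of [arXiv:2612.35578], and a related factorization is proved in [Kothari and Lin (2026)]. We need a Gaussian version, which we prove in full.

**Lemma 4.4.** *Let $\Gamma$ be a measurable map from $\mathbb R^N$ to the psd $m\times m$ matrices of trace at most 1, and let $0<\eta\le1/2$. There are an integer $D\le C\log^2(m/\eta)$ and a matrix polynomial $Q$ of degree at most $D$, psd at every point, with the following property. For $e^{-t}=1/(e\sqrt D)$, each entry of $P_t\Gamma-Q$ has Gaussian $L^2$ norm at most $\eta$.*

*Proof.* Write $\|F\|_*$ for the expected trace norm of a matrix-valued function. The operators $P_t$ contract this norm and preserve positivity, trace bounds and degrees. Set

$$\delta=c\eta^3,\quad J=\log(m/\delta),\quad r=\lceil\log_2(1/\delta)\rceil,\quad\tau=\frac1{2r},\quad D=\lceil20J/\tau\rceil.$$

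We claim that for every psd-valued $F$ with $\operatorname{tr}F\le1$,

$$P_{2\tau}F=F'+Q'+R,\qquad\|F'\|_*\le\tfrac12(\|F\|_*+\delta),\qquad\|R\|_*\le4\delta, \tag{4.1}$$

where $F'$ is psd-valued with $\operatorname{tr}F'\le1$, and $Q'$ is a psd-valued polynomial of degree at most $D$.

*A square root with small gradient.* Let $G=(1-\delta)F+\delta I/m$ and $a=\|G\|_*$. Then $\|F-G\|_*\le2\delta$ and $\delta\le a\le\min(1,\|F\|_*+\delta)$. For $t>0$, the function $G_t=P_tG$ has bounded derivatives and eigenvalues $\lambda_i\in[\delta/m,1]$. By Jensen's inequality, $S(t)=\mathbb E\operatorname{tr}(G_t\log G_t)$ lies in $[-aJ,0]$. Integrating by parts and working pointwise in an eigenbasis,

$$-S'(t)=\mathbb E\sum_{l,i,j}(\partial_lG_t)_{ij}^2\,\frac{\log\lambda_i-\log\lambda_j}{\lambda_i-\lambda_j}\ \ge\ \mathbb E\sum_{l,i,j}\frac{4(\partial_lG_t)_{ij}^2}{(\sqrt{\lambda_i}+\sqrt{\lambda_j})^2}=4\,\mathbb E\|\nabla G_t^{1/2}\|^2.$$

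So for some $t_0\in(0,\tau)$, the Hermite components $A_\nu$ of $A=G_{t_0}^{1/2}$ satisfy

$$\sum_\nu\nu\,\mathbb E\|A_\nu\|^2=\mathbb E\|\nabla A\|^2\le aJ/\tau.$$

*Splitting the square.* Let $\beta=1-e^{-2\tau}\in[\tau,2\tau]$ and $Y(\xi,\zeta)=A(\sqrt{1-\beta}\,\xi+\sqrt\beta\,\zeta)$, so that $P_{t_0+\tau}G=\mathbb E_\zeta YY^T$. The component of $Y$ with Hermite degree $i$ in $\xi$ and $j$ in $\zeta$ has squared $L^2$ norm

$$\binom{i+j}{j}(1-\beta)^i\beta^j\,\mathbb E\|A_{i+j}\|^2.$$

Write $Y=Y_1+Y_2+Y_3$. Here $Y_1$ collects the components with $j>4J$, and $Y_2$ those with $j\le4J$ and $i\le10J/\tau$. Markov's inequality gives $\mathbb E\|Y_1\|^2\le\beta a/(4\tau)\le a/2$. A binomial tail bound gives

$$\mathbb E\|Y_3\|^2\le2^{4J}(1-\beta/2)^{10J/\tau}\le\delta^2.$$

By orthogonality in $\zeta$,

$$P_{t_0+\tau}G=\mathbb E_\zeta Y_1Y_1^T+\mathbb E_\zeta(Y_2+Y_3)(Y_2+Y_3)^T.$$

Both terms are psd, so the first has trace at most 1 everywhere. The second is within $2\delta$ in $\|\cdot\|_*$ of $\mathbb E_\zeta Y_2Y_2^T$, which is a psd-valued polynomial of degree at most $D$. Applying $P_{\tau-t_0}$ proves (4.1).

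*Iteration.* Using (4.1) $r$ times gives a psd-valued polynomial $Q_0$ of degree at most $D$ with $\|P_1\Gamma-Q_0\|_*\le\delta':=(4r+2)\delta\le1$. Any entry $u$ of this difference has $\|u\|_1\le\delta'$. It also has $\|u\|_2\le1+2\cdot3^D$, by (F4) applied to the entries of $Q_0$. Hölder's inequality gives

$$\|u\|_{D/(D-1)}\le\|u\|_1^{1-2/D}\|u\|_2^{2/D}\le27\sqrt{\delta'}\le\eta,$$

provided $c$ is small. Apply $P_{t'}$ with $e^{-2t'}=1/D$, use (F4), and take $Q=P_{t'}Q_0$. □

### 4.3 Gaussian Widths

The next proof tests a certificate against a truncated likelihood ratio, as in the pseudo-calibration method of [Barak et al. (2019)].

**Lemma 4.5.** *Let $\mathcal T=\mathcal T(p_1,\dots,p_k)$, let $G_1,\dots,G_N$ be orthonormal multilinear forms, and let $\xi$ be standard Gaussian in $\mathbb R^N$. Then*

$$\mathbb E\sup_{T\in\mathcal T}\sum_{a=1}^N\xi_a\langle T,G_a\rangle\le L\,(pN)^{1/4}.$$

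*Proof.* It suffices to bound $w=\mathbb E\sum\xi_a\langle T_\xi,G_a\rangle$ for a measurable choice $T_\xi\in\mathcal T$ taking finitely many values. Let $x=(x_1,\dots,x_k)$ be standard Gaussian and independent of $\xi$. Let $v(x)\in\mathbb R^m$ list an orthonormal basis of the polynomials of degree at most $d/2$, so that $\log m\le C\log p$. Choose certificates

$$\sum_iu_{\xi,i}(x_i)-T_\xi(x)=v(x)^T\Gamma(\xi)v(x),\qquad\Gamma(\xi)\succeq0. \tag{4.2}$$

Averaging over $x$ shows that $\operatorname{tr}\Gamma\le1$. Take $D,t,Q$ from Lemma 4.4 with $\eta=m^{-2}$.

Let $\ell_\theta(\xi)$ be the part of $\exp(\theta^T\xi-\|\theta\|^2/2)$ of Hermite degree at most $D$. Then

$$\mathbb E[Q\ell_\theta]=\mathbb E\,Q(\xi+\theta)\succeq0,\qquad\mathbb E[\ell_\theta\ell_{\theta'}]=\sum_{j\le D}\frac{\langle\theta,\theta'\rangle^j}{j!}. \tag{4.3}$$

We take $\theta=\lambda\Phi(x)$, where $\Phi(x)=(G_a(x))_{a\le N}$.

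Let $\kappa_0=\langle\Phi(x),\Phi(x')\rangle$, where $x'$ is an independent copy of $x$. For $i\ge1$, define $\kappa_i$ in the same way except that $x_i'=x_i$. Clearly $\mathbb E\kappa_0^2=N$. By orthonormality, the matrix $\Sigma=\mathbb E[\Phi\Phi^T\mid x_i]$ has operator norm at most $\|x_i\|^2$. Its trace is a quadratic form in $x_i$ with mean $N$. Hence

$$\mathbb E\kappa_i^2=\mathbb E\operatorname{tr}\Sigma^2\le\mathbb E\big[\|x_i\|^2\operatorname{tr}\Sigma\big]=(p_i+2)N.$$

Define $\lambda_0^{-2}=(2D)^d\sqrt{3pN}$. By (F4), $\lambda^2\|\kappa_i\|_{2D}\le1$ for all $i\ge0$ and $|\lambda|\le\lambda_0$. For such $\lambda$, (4.3) and the Cauchy–Schwarz inequality give

$$\big\|\mathbb E[\ell_{\lambda\Phi}\mid\xi,x_i]\big\|_2^2\le e,\qquad\big\|\mathbb E[v_av_b\,\ell_{\lambda\Phi}\mid\xi]\big\|_2^2\le e\|v_av_b\|_2^2\le C. \tag{4.4}$$

Put $\Lambda_\lambda(F)=\mathbb E[v(x)^TF(\xi)v(x)\,\ell_{\lambda\Phi(x)}(\xi)]$. By (4.3), $\Lambda_\lambda(Q)\ge0$. The second bound in (4.4) then yields

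$$\Lambda_{e^{-t}\lambda}(\Gamma)=\Lambda_\lambda(P_t\Gamma)\ge-Cm^2\eta=-C.$$

By the first bound in (4.4), each $u_{\xi,i}$ in (4.2) contributes at most $C$ to the left side, because its $L^2$ norm is at most $C$. Therefore

$$b(\lambda):=\mathbb E[T_\xi(x)\,\ell_{\lambda\Phi(x)}(\xi)]\le C\qquad\text{for }|\lambda|\le e^{-t}\lambda_0.$$

The function $b$ is a polynomial of degree at most $D$ with $b'(0)=w$. It is odd, as the substitution $x_1\to-x_1$ shows, so $|b|\le C$ on this interval. Markov's polynomial inequality gives $w\le CD^2e^t/\lambda_0\le L(pN)^{1/4}$. □

### 4.4 From Widths to Entropy

Sudakov's inequality states that $H(S,\varepsilon)\le C\varepsilon^{-2}(\mathbb E\sup_{y\in S}\langle Z,y\rangle)^2$. So the projection $\Pi_V\mathcal T$ onto any subspace $V$ satisfies

$$H(\Pi_V\mathcal T,\varepsilon)\le L\,\varepsilon^{-2}\sqrt{p\dim V}. \tag{4.5}$$

Taking $V$ to be the whole space would leave a factor $p^{k/2}$. We find smaller subspaces by compressing one argument of $T$ at random. The encoder and decoder in the next proof are those of [Cohen et al. (2022)]. The subspaces come from the derivative of the decoder.

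**Lemma 4.6.** *Let $W$ be a Euclidean space, $q'\le q$, $\nu\ge1$ and $\delta=1/100$. Let $A$ be a $q\times q'$ matrix with independent $N(0,1/q')$ entries. Let $\mathcal P\subset\operatorname{Hom}(\mathbb R^{q'},W)$ have at most $e^\nu$ points.*

*Then there are at most $\exp(C\nu\log(2q'\dim W))$ subspaces of $\operatorname{Hom}(\mathbb R^q,W)$, each of dimension at most $C\nu q/q'$, with the following property. Every $T$ with $\|T\|\le1$ and $\mathbb E\operatorname{dist}(TA,\mathcal P)^2\le\delta^2$ lies within $12\delta$ of one of them.*

*Proof.* By the Johnson–Lindenstrauss lemma, $\mathcal P$ embeds in $\mathbb R^m$, with $m\le\min(C\nu,q'\dim W)$, by a 1-Lipschitz map $\varphi$ with a 2-Lipschitz inverse $\psi$. Kirszbraun's theorem extends both maps to the whole spaces with the same constants.

Convolve each map with a narrow Gaussian, changing it by at most $\delta$. The maps become smooth, and we can arrange that the derivative $\psi'$ is $(4\sqrt m/\delta)$-Lipschitz in operator norm. After a translation of $\mathbb R^m$, we may assume $\varphi(0)=0$. For every $Y$,

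$$\|\psi(\varphi(Y))-Y\|\le3\operatorname{dist}(Y,\mathcal P)+3\delta.$$

We have $\mathbb EAA^T=I$ and $\mathbb E\|SA\|^2=\|S\|^2$ for every $S$. By duality, $\|\mathbb E[YA^T]\|^2\le\mathbb E\|Y\|^2$ for every random $Y$. So $\bar T=\mathbb E[\psi(\varphi(TA))A^T]$ is within $6\delta$ of $T$.

Let $A'$ be an independent copy of $A$. Gaussian integration by parts gives $\bar T=\mathbb E\,T_A$, where

$$T_A=\mathbb E_{A'}\Big[\big(\psi'(u)\,\varphi'(TA)[TA']\big)A'^T\Big],\qquad u=\varphi(TA),\qquad\|T_A\|\le2.$$

Sample $r=\delta^{-2}$ independent copies $A_j$ of $A$. By Markov's inequality, some outcome satisfies both

$$\Big\|\bar T-\frac1r\sum_jT_{A_j}\Big\|\le4\delta\qquad\text{and}\qquad\|\varphi(TA_j)\|\le\|TA_j\|\le2\sqrt r\ \text{ for all }j.$$

Fix a $\delta^2/(4\sqrt m)$-net of the ball of radius $2\sqrt r$ in $\mathbb R^m$, with at most $\exp(Cm\log2m)$ points. In $T_{A_j}$, replace $\psi'(u)$ by its value $J$ at a nearest net point. The result $T_j'$ is within $\delta$ of $T_{A_j}$.

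Write $J=(J_1,\dots,J_{q'})$ with $J_b:\mathbb R^m\to W$, and put $M=\frac1{q'}\sum_bJ_bJ_b^T$. Then $\operatorname{tr}M\le4m/q'$. For every $S\in\operatorname{Hom}(\mathbb R^q,W)$, the Cauchy–Schwarz inequality and the independence of the columns of $A'$ give

$$\langle T_j',S\rangle^2\le\mathbb E\|J^T(SA')\|^2=\operatorname{tr}(S^TMS).$$

Let $W_j$ be spanned by the eigenvectors of $M$ with eigenvalue above $\delta^2$. It depends only on the net point, and $\dim W_j\le4m/(q'\delta^2)$. The last display shows that $T_j'$ is within $\delta$ of $\operatorname{Hom}(\mathbb R^q,W_j)$.

Hence $T$ is within $12\delta$ of $\operatorname{Hom}(\mathbb R^q,W_1+\dots+W_r)$. This subspace is determined by $r$ net points. □

*Proof of Proposition 4.3.* Put $\mathsf E(S)=\sup_\varepsilon\varepsilon^4H(S,\varepsilon)$. For $q'\le q\le p$, let $\mathcal T=\mathcal T(q,p_2,\dots,p_k)$ and $\mathcal T'=\mathcal T(q',p_2,\dots,p_k)$. We claim that

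$$\mathsf E(\mathcal T)\le L\big(\mathsf E(\mathcal T')+pq/q'\big). \tag{4.6}$$

View $T\in\mathcal T$ as a linear map from $\mathbb R^q$ to the space $W$ of forms in the other arguments. Substituting $x_1=Ay$ in Definition 4.2 shows that $TA\in\beta(A)\mathcal T'$, where $\beta(A)=1+\mathbb E_yu_1(Ay)$ and $y$ is standard Gaussian.

Given $y$, the vector $Ay$ has the law of $tZ$ with $t=\|y\|/\sqrt{q'}$. The polynomial $t\mapsto\mathbb E\,u_1(tZ)$ is even, convex and nonnegative, so it lies in $[0,1]$ for $|t|\le1$. It is therefore at most $C(1+t^d)$ everywhere. Hence $\mathbb E\beta(A)\le C$.

Fix $\varepsilon\le\operatorname{diam}\mathcal T\le C$, and let $\mathcal T_\varepsilon=\{T\in\mathcal T:\|T\|\le\varepsilon\}$. For $T\in\mathcal T_\varepsilon$ we have $\mathbb E\|TA\|^4\le9\varepsilon^4$. So there is a constant $C_2$ with

$$\mathbb E\big[\|TA\|^2\,\mathbf 1_{\beta(A)>C_2}\big]\le(\delta\varepsilon/2)^2.$$

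Let $\mathcal P$ be a $\delta\varepsilon/2$-net of $C_2\mathcal T'$ with at most $e^\nu$ points, where $\nu=1+C\,\mathsf E(\mathcal T')\varepsilon^{-4}$. Since $0\in\mathcal T'$, we get $\mathbb E\operatorname{dist}(TA,\mathcal P)^2\le\delta^2\varepsilon^2$.

By Lemma 4.6, rescaled by $\varepsilon$, the set $\mathcal T_\varepsilon$ lies within $\varepsilon/8$ of a union of $e^{L\nu}$ subspaces of dimension at most $C\nu q/q'$. Cover the projection onto each of them at scale $\varepsilon/4$, using (4.5). This gives

$$H(\mathcal T_\varepsilon,\varepsilon/2)\le L\nu+L\varepsilon^{-2}\sqrt{p\nu q/q'}\le L\big(\mathsf E(\mathcal T')+pq/q'\big)\varepsilon^{-4},$$

where the last step uses the arithmetic–geometric mean inequality.

Since $\mathcal T$ is convex and symmetric, any subset of diameter at most $2\varepsilon$ lies in a translate of $2\mathcal T_\varepsilon$. Thus

$$H(\mathcal T,\varepsilon)\le H(\mathcal T,2\varepsilon)+H(\mathcal T_\varepsilon,\varepsilon/2).$$

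Summing over dyadic scales proves (4.6). The same inequality holds in each argument.

Start from $\mathcal T(1,\dots,1)$, a bounded interval, for which $\mathsf E\le C$. Let $j=\lceil2/\alpha\rceil$, and raise each dimension in turn through the values $\lceil p^{i/j}\rceil$, $i=1,\dots,j$. After at most $dj$ uses of (4.6), we obtain

$$\mathsf E(\mathcal T(p,\dots,p))\le L^{dj}p^{1+1/j}\le C_\alpha p^{1+\alpha}.\qquad\square$$

## 5 Theoretical Properties of the Estimators

### 5.1 Maximum Likelihood over a Net

The last step below is the classical risk bound for a countable model, as in [Barron and Cover (1991)].

*Proof of Theorem 3.1.* By the choice of $C_\alpha$, we may assume that $\varepsilon$ is small, and in particular that $\varepsilon\le h_0/3$.

Let $f_0\in\mathcal F_d$, and let $g=e^{-s}\in\mathcal F_d$ satisfy $h(f_0,g)\le h_0$. By (F3), (F1) and Lemma 3.4(i), the polynomial $s-\inf_Ks$ belongs to $Cp\,\mathcal S_{f_0}$. By the same lemma, distinct such $g$ in $\mathcal N_\varepsilon$ give polynomials at distance at least $c\varepsilon$ in $L^2(f_0)$. Theorem 4.1 shows that there are at most $e^{H_0}$ of them, where

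$$H_0=C_\alpha p^{1+\alpha}(p/\varepsilon)^4=C_\alpha n\varepsilon^2.$$

Fix $g_0\in\mathcal N_\varepsilon$ with $h(f,g_0)\le\varepsilon$, so that $\mathrm{KL}(f\|g_0)\le C\varepsilon^2$. Suppose that $g\in\mathcal N_\varepsilon$ has $B(f,g)<j$, where $j\ge1$. The path from $f$ to $g$ in Lemma 3.4(ii) stays in $\mathcal F_d$. Cut it into at most $Cj$ pieces of length at most $h_0/3$, and round the endpoints to $\mathcal N_\varepsilon$. This joins $g_0$ to $g$ by steps of size at most $h_0$ inside the net. So there are at most $e^{CjH_0}$ such $g$, and for small $\varepsilon$,

$$\sum_{g\in\mathcal N_\varepsilon}e^{-nB(f,g)/2}\le\sum_{j\ge1}e^{CjH_0-n(j-1)/2}\le2e^{CH_0}. \tag{5.1}$$

The variable $Y_g=\prod_i\sqrt{g(X_i)/f(X_i)}$ has mean $e^{-nB(f,g)}$. By (5.1), $\sum_gY_g$ is almost surely finite, so the maximum in (3.1) is attained. Since $Y_{\tilde f}\ge Y_{g_0}$,

$$\frac n2B(f,\tilde f)\le\log\sum_gY_g\,e^{nB(f,g)/2}-\log Y_{g_0}.$$

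Taking expectations and using Jensen's inequality and (5.1), we obtain

$$\mathbb E\,B(f,\tilde f)\le CH_0/n+\mathrm{KL}(f\|g_0)\le C_\alpha\varepsilon^2.$$

Finally, $h^2\le2B$. □

The same proof applies to $\mathcal G_d$ with the volumetric bound $H_0=Cp^d\log(C/\varepsilon)$. Thus $\mathcal R_n(\mathcal G_d)\to0$ when $n/p^d\to\infty$, which matches Theorem 3.2(i).

### 5.2 Lower Bounds

By Fano's inequality, the risk is at least $c$ for $n\le cN$ as soon as $N$ is large and the class contains $e^{cN}$ densities with

$$h\ge c\quad\text{and}\quad\mathrm{KL}\le C\quad\text{for every pair}. \tag{5.2}$$

It suffices to construct these densities on $\mathbb R^{p'}$ for some $p'\le p$. Indeed, we can append independent Gaussian coordinates, shrink the densities towards an interior point of $K$, and condition on $K$. As the scale tends to zero, the pairwise values of $h$ and $\mathrm{KL}$ converge to the original ones.

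We will use one packing fact. A subset of $\mathbb R^N$ of Gaussian measure at least $1/2$ contains $e^{cN}$ points at mutual distance at least $\sqrt N/3$, for large $N$. This holds because a ball of that radius has measure at most $(e/9)^{N/2}$.

**Lemma 5.1.** *Let $x=(x_1,\dots,x_k)\in(\mathbb R^q)^k$ with $k\le d$. Let $W_0\ge0$ be a convex polynomial that depends only on the norms $\|x_i\|$ and satisfies $\mathbb EW_0(Z)\le Cq$. Under $f_0\propto\exp(-\|x\|^2/2-W_0)$, each fixed moment of $\|x\|^2/q$ is bounded, and $\operatorname{sd}_{f_0}R(x)\asymp\|R\|$ for every $k$-linear form $R$.*

*Proof.* By rotation invariance in each block, $R$ has mean zero and variance $\|R\|^2\,\mathbb E\prod_i(\|x_i\|^2/q)$. Since $W_0$ is even and convex, integration by parts gives $\mathbb E\|x\|^2\le\mathbb E\langle x,x+\nabla W_0\rangle=kq$. The upper bounds follow from (F1).

By Jensen's inequality, $f_0$ is at most $e^{Cq}$ times the standard Gaussian density. So the event $\|x_i\|^2\le cq$ has probability at most $e^{Cq}(ec)^{q/2}$, which is below $1/(2k)$ for small $c$. This gives the lower bound. □

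*Proof of Theorem 3.2.*

**Convex polynomials.** Use $d$ blocks of size $q=\lfloor p/d\rfloor$. For a $d$-linear form $R$ and a small constant $\eta$, define

$$W_R=q^{1-d/2}\big(d\|x\|^d+\eta R(x)/q\big),\qquad f_R\propto\exp(-\|x\|^2/2-W_R).$$

With probability at least $1/2$, a standard Gaussian $R$ has $\|R\|\le2q^{d/2}$ and is bounded by $C\sqrt q$ on unit vectors. Choose $e^{cq^d}$ such forms at mutual distance at least $q^{d/2}/3$. Each $W_R$ is convex by Lemma 2.2(ii). Lemmas 5.1 and 3.4(i) show that each $f_R$ is near $f_0$ and that (5.2) holds. This proves (i).

**The exponent 4.** When $d=4$, the three $q^2\times q^2$ flattenings of a Gaussian $R$ have operator norm at most $Cq$ with high probability. We may include this condition in the choice of forms, and then $W_R$ is sos-convex for small $\eta$. Since $\mathcal F_4\subseteq\mathcal F_d$, this gives the exponent 4 in (ii).

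**The exponent $5d/(d+20)$.** We may assume $d\ge12$. Use five blocks of a large size $q$, and write $y=x/\sqrt q$. Let $R=(R_1,\dots,R_q)$ consist of independent standard Gaussian $q^2\times q^2$ matrices. We identify it with the form

$$R(y)=\sum_a(y_5)_a\,(y_1\otimes y_2)^TR_a(y_4\otimes y_3).$$

Define a symmetric matrix $M$ on $\mathbb R\oplus\mathbb R^q\oplus\mathbb R^{q^2}\oplus\mathbb R^{q^2}\oplus\mathbb R^q$ whose nonzero blocks form a 5-cycle:

$$M_{01}=y_1^T,\quad M_{12}=I\otimes y_2^T,\quad M_{23}=\frac1q\sum_a(y_5)_aR_a,\quad M_{34}=I\otimes y_3,\quad M_{40}=y_4.$$

The usual bound on the norm of a Gaussian matrix gives $\mathbb E_R\|M\|_{\rm op}^j\le C\|y\|^j$ for $j\le2d$. Let $e_0$ be the unit vector of the first summand, and set

$$\delta=q^{-2/d},\qquad W_R=q\operatorname{tr}(e_0e_0^T+\delta M)^d,\qquad\overline W=\mathbb E_RW_R.$$

Each $W_R$ is nonnegative, and it is sos-convex by Lemma 2.2(i). Define $f_R$ from $W_R$ as before.

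Expand the power into words. The trace of a word containing $e_0e_0^T$ is a product of factors $e_0^TM^ie_0$, and the only other word is $M^d$. Hence $\mathbb E\overline W(Z)\le Cq(1+\delta^dq^2)\le Cq$. Rotating a block $y_i$ amounts to conjugating $M$ by an orthogonal matrix that fixes $e_0$ and transforming $R$ orthogonally. So Lemma 5.1 applies with $W_0=\overline W$. Let $f_0$ now denote the density in that lemma.

Closed walks from vertex 0 of length at most four never use the block $M_{23}$. There are no closed walks of length one or three, and exactly two of length five. So the terms of $W_R$ of order at most four in $\delta$ do not depend on $R$, and the term of order five is

$$\phi_R=qd\,\delta^5\,e_0^TM^5e_0=2d\,\delta^5q^{-5/2}R(x).$$

We now bound the remaining terms. The map $R\mapsto M$ is $(\sqrt2\|y_5\|/q)$-Lipschitz. As a function of $M$, the trace of a word containing $e_0e_0^T$ has gradient of norm at most $C(1+\|M\|_{\rm op})^d$. The gradient of $\operatorname{tr}M^d$ has norm at most $Cq\|M\|_{\rm op}^{d-1}$. Since $q\delta^d=\delta^{d/2}\le\delta^6$,

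$$\|\nabla_R(W_R-\phi_R)\|\le C\delta^6\|y\|\,(1+\|M\|_{\rm op})^d.$$

The Gaussian Poincaré inequality and Lemma 5.1 give

$$\mathbb E_R\|W_R-\overline W-\phi_R\|^2_{L^2(f_0)}\le C\delta^{12}.$$

With probability at least $1/2$, this norm is at most $C\delta^6$ and $\|R\|\le2q^{5/2}$. Choose $e^{cq^5}$ such $R$ at mutual distance at least $q^{5/2}/3$. For large $q$, Lemma 5.1 shows that each $f_R$ is near $f_0$ and that $\operatorname{sd}_{f_0}(W_R-W_{R'})\asymp\delta^5$ for distinct $R,R'$. By Lemma 3.4(i), every pair has $B\asymp\delta^{10}$ and $\mathrm{KL}\le C\delta^{10}$.

Both quantities are additive under products. So the densities $f_R^{\otimes b}$ with $b=\lceil\delta^{-10}\rceil$ satisfy (5.2). They are log-sos-concave of degree $d$ in dimension $5qb\le10q^{1+20/d}$. Taking $q=\lfloor(p/10)^{d/(d+20)}\rfloor$ completes the proof. □

### 5.3 The Exact Maximum Likelihood Estimator

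*Proof of Theorem 3.3.* Write $f=e^{-s}$ and $\hat f=e^{-\hat s}$, and let $\mathbb E_n$ denote the empirical mean. Optimality of $\hat f$ among the densities proportional to $e^{-t\hat s}$, $t>0$, gives

$$\mathbb E_n\hat s=\mathbb E_{\hat f}\,\hat s. \tag{5.3}$$

(i) We use Theorem 3.1 of [Oliveira (2013)]. If a random vector $Y\in\mathbb R^m$ satisfies $\|\langle a,Y\rangle\|_4\le C\|\langle a,Y\rangle\|_2$ for all $a$, then with probability at least $0.95$,

$$\mathbb E_nYY^T\succeq(1-C\sqrt{m/n})\,\mathbb EYY^T.$$

By (F1), this applies to the vector of monomials of degree at most $d/2$. So $\mathbb E_nu\ge(1-\eta)\mathbb E_fu$ for every sos polynomial $u$ of degree at most $d$, where $\eta=C\sqrt{p^{d/2}/n}\le1/2$.

The polynomial $\hat s-\min\hat s$ is sos by Proposition 2.1. Its empirical mean is at most $p$, by (5.3) and (F3). Since $\mathbb E_n\hat s\le\mathbb E_ns$,

$$\mathrm{KL}(f\|\hat f)\le(\mathbb E_f-\mathbb E_n)\hat s+(\mathbb E_n-\mathbb E_f)s\le2\eta p+(\mathbb E_n-\mathbb E_f)s.$$

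By (F1), (F3) and Chebyshev's inequality, the last term is at most $Cp/\sqrt n$ with probability at least $0.95$.

(ii) Take $d$ blocks of $q=\lfloor p/d\rfloor$ coordinates. Let $\omega_{ib}$ be the $b$-th block of $X_i$, normalized to unit length, and put

$$R=\sum_{i=1}^n\omega_{i1}\otimes\dots\otimes\omega_{id}.$$

Each square flattening of $R$ has the form $UV^T$. Here $U$ has independent unit columns and $\mathbb EUU^T=nq^{-d/2}I\preceq I$, and the same holds for $V$. By the matrix Chernoff bound [Tropp (2012)], all these flattenings have norm at most $\lambda=C\log p$ with probability tending to 1. On this event, Lemma 2.2(ii) shows that

$$w=q^{1-d/2}\big(d\|x\|^d-R(x)/\lambda\big)$$

is sos-convex. Also $\|\nabla w\|\le Cq^{1-d/2}\|x\|^{d-1}$, so $\mathbb E_f\|\nabla w\|^2\le Cp$.

At the normalized blocks of $X_j$, the form $R$ equals 1 plus a centered sum of variance at most $nq^{-d}$. Hence $q^{-d/2}\mathbb E_nR\to1$ in probability, whereas $\mathbb E_fR=0$. The empirical mean of the radial part of $w$ fluctuates by $O_P(\sqrt p)$. So $\mathbb E_nw\le\mathbb E_fw-q/(2\lambda)$ with probability tending to 1.

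For any density $g$, convexity of $w$ and the transport inequality $W_2^2(g,f)\le2\,\mathrm{KL}(g\|f)$ of [Talagrand (1996)] give $\mathbb E_gw\ge\mathbb E_fw-\sqrt{Cp\,\mathrm{KL}(g\|f)}$. Taking $g\propto fe^{-tw}$ yields

$$\log\mathbb E_fe^{-tw}\le-t\,\mathbb E_fw+Ct^2p.$$

This $g$ belongs to $\mathcal F_d$. Comparing its likelihood with that of $\hat f$ at $t=c/\lambda$, and using (5.3), we get

$$\mathbb E_{\hat f}\,\hat s\le\mathbb E_ns-cp/\log^2p=\mathbb E_fs-cp/\log^2p+O_P(\sqrt p).$$

On the other hand, if $h(\hat f,f)\le h_0$, then Lemma 3.4(i) gives

$$\mathbb E_fs-\mathbb E_{\hat f}\,\hat s=\mathrm{KL}(\hat f\|f)-\tfrac12\mathbb E_{\hat f}(\|x\|^2-p)\le C\sqrt p.$$

The two bounds are incompatible with probability tending to 1. □

## 6 Future Work

Two questions remain open.

1. **Computation.** We have no efficient algorithm for (3.1). We do not know whether an estimator that runs in polynomial time for each fixed degree can have a sample exponent bounded independently of $d$.

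2. **Finite degrees.** The optimal exponent for $\mathcal F_d$ is 4 when $d=4$ and tends to 5 as $d\to\infty$. We have not determined it for any single $d\ge6$, and we have not tracked how the constants grow with $d$.

## References

[Ahmadi and Parrilo (2013)] Ahmadi, A. A., and Parrilo, P. A. A complete characterization of the gap between convexity and sos-convexity. *SIAM J. Optim.* 23, 811-833.

[arXiv:2612.35578] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. Preprint, 2026.

[Barak et al. (2019)] Barak, B., Hopkins, S., Kelner, J., Kothari, P. K., Moitra, A., and Potechin, A. A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM J. Comput.* 48, 687-735.

[Barron and Cover (1991)] Barron, A. R., and Cover, T. M. Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37, 1034-1054.

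[Blekherman (2006)] Blekherman, G. There are significantly more nonnegative polynomials than sums of squares. *Israel J. Math.* 153, 355-380.

[Blekherman (2009)] Blekherman, G. Convex forms that are not sums of squares. *arXiv:0910.0656*.

[Bobkov and Madiman (2011)] Bobkov, S., and Madiman, M. The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Trans. Inform. Theory* 57, 4940-4954.

[Bubeck and Eldan (2015)] Bubeck, S., and Eldan, R. The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*, 2015.

[Carbery and Wright (2001)] Carbery, A., and Wright, J. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 233-248.

[Cohen et al. (2022)] Cohen, A., DeVore, R., Petrova, G., and Wojtaszczyk, P. Optimal stable nonlinear approximation. *Found. Comput. Math.* 22, 607-648.

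[Cule et al. (2010)] Cule, M., Samworth, R., and Stewart, M. Maximum likelihood estimation of a multi-dimensional log-concave density. *J. R. Statist. Soc.* B 72, 545-607.

[Curmei and Hall (2020)] Curmei, M., and Hall, G. Shape-constrained regression using sum of squares polynomials. *arXiv:2004.03853*.

[Helton and Nie (2010)] Helton, J. W., and Nie, J. Semidefinite representation of convex sets. *Math. Program.* 122, 21-64.

[Hu and Cytrynbaum] Hu, W., and Cytrynbaum, M. Maximum likelihood estimation of a multi-dimensional log-concave density through SOS-convexity. Manuscript.

[Kim and Samworth (2016)] Kim, A. K. H., and Samworth, R. J. Global rates of convergence in log-concave density estimation. *Ann. Statist.* 44, 2756-2779.

[Klartag (2023)] Klartag, B. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

[Kothari and Lin (2026)] Kothari, P. K., and Lin, A. D. Exponential lower bounds on semidefinite programming relaxations for CSPs. *arXiv:2612.02300*.

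[Kur et al. (2019)] Kur, G., Dagan, Y., and Rakhlin, A. Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. *arXiv:1903.05315*.

[Lee et al. (2015)] Lee, J. R., Raghavendra, P., and Steurer, D. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015.

[Oliveira (2013)] Oliveira, R. I. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. *arXiv:1312.2903*.

[Pabbaraju et al. (2023)] Pabbaraju, C., Rohatgi, D., Sevekari, A., Lee, H., Moitra, A., and Risteski, A. Provable benefits of score matching. *arXiv:2306.01993*.

[Talagrand (1996)] Talagrand, M. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6, 587-600.

[Tropp (2012)] Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 389-434.
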